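\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Fractional Depth, Branching Processes, and the Identifiability of Deep Kernel Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
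\maketitle

\begin{abstract}
Liang and Tran-Bach showed that the compositional kernel of a deep network has a non-trivial rescaled limit as the depth grows. We determine how far this limit identifies the activation. Up to the signs of their Hermite coefficients, the activations sharing a limit are indexed by a \emph{depth set}: the real depths at which the kernel stays positive definite in every dimension. A depth set is closed, is stable under addition, and contains $0$ and $1$. We prove that there is no other restriction. Every such set is the depth set of a bounded $C^1$ activation with bounded derivative, and all of them occur arbitrarily close to one fixed activation. The construction also characterizes the semigroups of offspring means that share a Kesten--Stigum limit. In the opposite direction, the centered ReLU admits only integer depths, so its limit determines its kernel up to iteration.
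\end{abstract}

\section{Introduction}

A wide network with Gaussian weights acts on the correlation of two inputs through one function $G_\sigma$, the dual of its activation $\sigma$. With $L$ layers, the kernel is the $L$-fold composition of $G_\sigma$ \citep{CS09,DFS16}. \citet{LT20} read $G_\sigma$ as the generating function of a Galton--Watson process. Seeking a large-depth limit that is ``unique to the activation function'', they used the Kesten--Stigum theorem to show that the kernel, magnified near the diagonal, converges to a non-trivial function $\varphi_\sigma$. They also showed that $L$ layers can be compressed into one by changing the activation.

Both results invite a strengthening. The limit theorem would classify activations if $\varphi_\sigma$ determined $G_\sigma$ up to iteration, or up to a short list of exceptions. The compression would be more flexible if $L$ layers could be exchanged for any other number of identical layers. In this paper we find how far either statement can go, by answering three questions.

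\medskip\noindent\textbf{Identifiability and fractional depth.} Which activations have the same limit as $\sigma$, and when can $L$ layers of $\sigma$ be replaced by $L'$ layers of another activation? Section~\ref{sec:depth} reduces both problems to a set $\cT_\sigma$ of real depths, and characterizes the sets that arise. They are all the closed additive semigroups in $[0,\infty)$ that contain $0$ and $1$ (Theorem~\ref{thm:main}).

\medskip\noindent\textbf{Regularity of the activation.} An activation assembled from a prescribed generating function is, a priori, only square integrable. Does the variety of depth sets disappear for well-behaved activations? Section~\ref{sec:bounded} gives a criterion under which the activation is bounded and Lipschitz, and our examples satisfy it.

\medskip\noindent\textbf{Rigidity of ReLU.} What happens for the most common activation? Section~\ref{sec:relu} shows that the centered ReLU has the smallest possible depth set (Theorem~\ref{thm:relu}).

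\subsection{Related Work}

The duality between activations and kernels is due to \citet{DFS16}. \citet{SAD22} used it to realize any dot-product kernel with one hidden layer. They noted that the signs of the Hermite coefficients are free, and that some kernels cannot be split into two non-linear layers. \citet{BB21} showed that the eigenvalue decay of ReLU kernels does not change with the depth. These works concern finite depth, and do not address the inverse problem for the limit.

In probability, the semigroup of all generating functions with a given Kesten--Stigum limit was studied by \citet{Bun96} in the theory of random stability. \citet{Sar26} gives a recent account, including the fact that their means form a closed multiplicative semigroup. The standard examples are $\{\mu^n\}$, the positive integers, and $[1,\infty)$. \citet{KKRT10} obtained a commuting family with means $n^2$ from Chebyshev polynomials, and regarded a description of all commuting pairs as out of reach. \citet{VG26} study smooth connected families closed under composition. To our knowledge, the semigroups that occur had not been characterized.

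The case $\cT_\sigma=[0,\infty)$ is the classical embedding of a Galton--Watson process into continuous time \citep{KM68a,Gor02}. Our argument for ReLU borrows from \citet{KM68b} the idea of playing the two fixed points of a generating function against each other. Their rigidity theorem, like that of \citet{Rit23} for commuting rational maps, concerns single-valued functions, whereas the ReLU kernel has infinitely many branches. Our examples perturb an explicit family found in \citet{SL16}, and we extract coefficients in the manner of \citet{FO90}.

\section{Preliminary}

\paragraph{Activations and their duals.} Let $h_k$ be the orthonormal Hermite polynomials for the standard Gaussian measure. An \emph{activation} is a function $\sigma=\sum_{k\ge0}a_kh_k$ with $\sum_k a_k^2=1$. It is \emph{centered} if $a_0=0$. Its \emph{dual} is the probability generating function (PGF) $G_\sigma(s)=\sum_k a_k^2s^k$. By Mehler's formula, $G_\sigma(\rho)=\EE[\sigma(X)\sigma(Y)]$ for standard Gaussians with correlation $\rho$. The compositional kernel at depth $L$ is $K_\sigma^{(L)}=G_\sigma^{\circ L}$.

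Every PGF is a dual, and two activations have the same dual exactly when their coefficients agree up to signs. Thus $G_\sigma$ is the most that a kernel can identify. We write $C_b^1$ for the continuously differentiable functions with finite norm $\|\sigma\|_{C_b^1}=\sup|\sigma|+\sup|\sigma'|$.

\paragraph{The rescaled limit.} Put $\mu=\sum_k ka_k^2$.

\begin{proposition}[\citealp{KS66}; for kernels, Theorem 3.4(ii) in \citealp{LT20}]\label{prop:KS}
Let $1<\mu<\infty$. There is a random variable $W\ge0$ such that
\[
\varphi_\sigma(t):=\lim_{L\to\infty}K_\sigma^{(L)}\big(e^{-t/\mu^L}\big)=\EE[e^{-tW}],\qquad t\ge0 .
\]
If $\sum_{k\ge1}a_k^2k\log k<\infty$, then $\EE[W]=1$ and $\mathbb P(W=0)$ is the least fixed point $\xi$ of $G_\sigma$ in $[0,1]$. Otherwise $W=0$.
\end{proposition}

We call $\sigma$ \emph{admissible} if $1<\mu<\infty$ and the first alternative holds. Then $\varphi_\sigma$ is a decreasing bijection from $[0,\infty)$ onto $(\xi,1]$, and
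\begin{equation}\label{eq:poincare}
\varphi_\sigma(\mu t)=G_\sigma(\varphi_\sigma(t)),\qquad \varphi_\sigma(t)=1-t+o(t)\quad(t\to0).
\end{equation}
For a centered activation, $\xi=0$.

\section{Fractional Depth and Identifiability}\label{sec:depth}

\subsection{Warm up: Depth sets}\label{sec:warm}

By \eqref{eq:poincare}, adding a layer multiplies the argument of $\varphi_\sigma$ by $\mu$. This gives a meaning to any real number of layers.

\begin{definition}[Depth set]
For an admissible $\sigma$ and a real $\tau\ge0$, let
\[
K_\sigma^{(\tau)}(\rho):=\varphi_\sigma\big(\mu^\tau\varphi_\sigma^{-1}(\rho)\big),\qquad \rho\in(\xi,1].
\]
The depth set $\cT_\sigma$ consists of those $\tau$ for which $K_\sigma^{(\tau)}$ is the restriction of a PGF.
\end{definition}

By \citet{Sch42}, the PGFs are exactly the continuous functions on $[-1,1]$, equal to $1$ at $1$, that define positive definite kernels on spheres of all dimensions. So $\cT_\sigma$ lists the depths at which the interpolation is a valid kernel. Parts (i) and (ii) of the next lemma restate known facts about composition semigroups \citep{Bun96,Sar26}.

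\begin{lemma}[What the depth set records]\label{lem:depth}
Let $\sigma$ be admissible.
\begin{itemize}
\item[(i)] $\cT_\sigma$ is closed, is stable under addition, and contains $0$ and $1$.
\item[(ii)] An activation $\tilde\sigma$ is admissible with $\varphi_{\tilde\sigma}=\varphi_\sigma$ if and only if $G_{\tilde\sigma}=K_\sigma^{(\tau)}$ for some $\tau\in\cT_\sigma\setminus\{0\}$.
\item[(iii)] For integers $L,L'\ge1$, there is an activation $\tilde\sigma$ with $K_{\tilde\sigma}^{(L')}=K_\sigma^{(L)}$ if and only if $L/L'\in\cT_\sigma$.
\end{itemize}
\end{lemma}

The compressed activation of \citet{LT20} is the case $L'=1$ of (iii).

\subsection{Every closed semigroup occurs}\label{sec:main}

Positivity often confines a real parameter to a simple set. For instance, the positive entrywise powers that preserve positive semidefiniteness of $n\times n$ matrices with non-negative entries are the integers and the reals above $n-2$ \citep{FH77}. Depth obeys no rule of this kind.

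\begin{theorem}[Characterization of depth sets]\label{thm:main}
Let $T\subset[0,\infty)$ be closed and stable under addition, with $0,1\in T$.
\begin{itemize}
\item[(i)] For every $\mu>1$ there is a centered admissible activation $\sigma$ with $G_\sigma'(1)=\mu$ and $\cT_\sigma=T$.
\item[(ii)] For $\mu=4$ one can take $\sigma\in C_b^1$. Moreover, there is a fixed activation $\sigma^0\in C_b^1$, independent of $T$, such that $\|\sigma-\sigma^0\|_{C_b^1}$ can be made arbitrarily small.
\end{itemize}
\end{theorem}

Hence Lemma~\ref{lem:depth}(i) cannot be improved, even among bounded Lipschitz activations near a given one. Table~\ref{tab:examples} lists some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{lp{0.62\textwidth}}
\toprule
Depth set & Behavior of the activation $\sigma\in C_b^1$\\
\midrule
$\{0\}\cup[1,\infty)$ & $L$ layers can be exchanged for any smaller number of identical layers, and for no larger number.\\[3pt]
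$\{0,1,\frac32,2,\frac52,\dots\}$ & Three layers equal two layers of another activation, although one layer cannot be split into two equal halves.\\[3pt]
$\{i+j\sqrt2: i,j\in\mathbb Z^{\ge0}\}$ & A second activation has the same limit, but the two kernels differ at all pairs of positive integer depths. Every dual with this limit is a composition of these two.\\[3pt]
$\{0\}\cup C\cup[2,\infty)$ & The valid depths between one and two layers form any prescribed closed set $C\subset[1,2]$ containing $1$ and $2$, such as a Cantor set.\\
\bottomrule
\end{tabular}
\caption{Instances of Theorem~\ref{thm:main}, read through Lemma~\ref{lem:depth}.}\label{tab:examples}
\end{table}

\begin{proof}[Proof (sketch)]
We start from PGFs that exist for every mean $m>1$ and have polynomial tails, and we conjugate all of them by one map close to the identity. The new functions still share a limit, but their coefficients $p_k(m)$ may be negative. With $x=k/m$, the conjugation changes $m\,p_k(m)$ by
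\[
x^{-2}\big(U(x)-U(mx)\big)+O(x^{-3}),
\]
uniformly in $m$, for a profile $U$ that we can design. Let $S=\{\mu^\tau:\tau\in T\}$. Since $S$ is a semigroup, $D(x)=\dist(\log x,\log S)$ satisfies $D(mx)\le D(x)$ for all $x$ exactly when $m\in S$. We place increasingly amplified, truncated copies of $D$ at widely separated scales. They do no harm when $m\in S$, and they eventually produce a negative coefficient when $m\notin S$. The full proof is in Appendix~\ref{app:main}.
\end{proof}

In the language of branching processes, part (i) and Lemma~\ref{lem:depth} give the following.

\begin{corollary}[Composition semigroups]
Let $S\subset[1,\infty)$ with $S\neq\{1\}$. There is a random variable $W\ge0$ of mean one, with Laplace transform $\varphi$, such that
\[
S=\{m\ge1:\ \varphi(m\,\cdot)=H\circ\varphi\text{ for some PGF }H\}
\]
if and only if $S$ is closed, is stable under multiplication, and contains $1$.
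\end{corollary}

\section{Generating Functions to Bounded Activations}\label{sec:bounded}

\citet{LT20} pass from a PGF to an activation by taking positive square roots of its coefficients. We use the signs $+,+,-,-,\dots$ instead. The resulting activation is bounded when the coefficients are the values of a suitable holomorphic function without zeros.

\begin{theorem}[Bounded activations]\label{thm:bounded}
Let $\gamma>1/2$. Let $P$ be holomorphic and zero-free on $\{\Re k>-1/4\}$ and positive on the real axis, with $|P(k)|\le M(1+|k|)^{-2-\gamma}$. Then
\[
\sigma_P:=\sum_{k\ge1}(-1)^{\lfloor k/2\rfloor}\sqrt{P(k)}\,h_k\ \in\ C_b^1 .
\]
If $P_n$ satisfy the same hypotheses with the same $M$ and $\gamma$, and $P_n\to P$ locally uniformly, then $\sigma_{P_n}\to\sigma_P$ in $C_b^1$.
\end{theorem}

The absence of complex zeros is the additional difficulty in Theorem~\ref{thm:main}(ii). The perturbations must dominate the original coefficients in order to exclude depths outside $T$. We arrange that at depth one they act, to leading order, as multiplication by a factor $e^{f}$, which cannot vanish.

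\begin{remark}
The proof shows that $\sigma_r=\sum_{k\ge0}(-1)^{\lfloor k/2\rfloor}e^{-kr}h_k$ lies in $C_b^1$ for every $r>0$. The activations $\sqrt{e^{2r}-1}\,(\sigma_r-1)$ have geometric offspring laws. They form a continuum of bounded activations with the common limit $1/(1+t)$.
\end{remark}

\section{Rigidity of the ReLU Kernel}\label{sec:relu}

After centering and normalization, the ReLU has the dual \citep{CS09}
\begin{equation}\label{eq:relu}
G(\rho)=\frac{\sqrt{1-\rho^2}+\rho\,(\pi-\arccos\rho)-1}{\pi-1},\qquad G'(\rho)=\frac{\pi-\arccos\rho}{\pi-1}.
\end{equation}
It is admissible, since $\mu=\pi/(\pi-1)$ and $a_k^2=O(k^{-5/2})$.

\begin{theorem}[Rigidity]\label{thm:relu}
For the centered ReLU, $\cT_\sigma=\{0,1,2,\dots\}$. Thus every admissible activation with the same rescaled limit has dual $G^{\circ n}$ for some $n\ge1$. Also, $L$ such layers can be exchanged for $L'$ identical layers if and only if $L'$ divides $L$.
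\end{theorem}

\begin{proof}[Proof (sketch)]
We continue $\varphi_\sigma^{-1}$ through the upper half-plane to negative correlations. Because $G'(-1)=0$, the continuation is singular along the orbit $G(-1),G^{\circ2}(-1),\dots$. An explicit invariant region for $G^{-1}$ shows that it has no other singularity in $(-1,0)$. A PGF with the same limit must map the tail of this orbit into the orbit, which forces it to be an iterate of $G$.
\end{proof}

Two matters are left open. We do not determine the depth sets of GeLU, Swish or Sigmoid. Also, Theorem~\ref{thm:main}(ii) bounds $\sigma$ itself, and we make no boundedness claim for the activations that realize its other depths.

\appendix
\section{Proofs}

\subsection{Proofs in Section~\ref{sec:warm}}

\begin{lemma}\label{lem:recognize}
Let $\varphi:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $\varphi(t)=1-t+o(t)$. Suppose that $G_\sigma(\varphi(t))=\varphi(mt)$ for some $m>1$ and all $t$. Then $\sigma$ is admissible, $G_\sigma'(1)=m$, and $\varphi_\sigma=\varphi$.
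\end{lemma}

\begin{proof}
Letting $t\to0$ gives $G_\sigma'(1)=m$. Also $G_\sigma^{\circ L}(e^{-t/m^L})=\varphi\big(m^L\varphi^{-1}(e^{-t/m^L})\big)\to\varphi(t)$. This limit is not constant, so the first alternative of Proposition~\ref{prop:KS} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
(i) We have $K_\sigma^{(0)}=\mathrm{id}$, $K_\sigma^{(1)}=G_\sigma$, and $K_\sigma^{(\tau)}\circ K_\sigma^{(\tau')}=K_\sigma^{(\tau+\tau')}$. Let $\tau_n\in\cT_\sigma$ tend to $\tau$. Along a subsequence, the corresponding PGFs converge coefficientwise. The limiting series has non-negative coefficients and equals $K_\sigma^{(\tau)}$ on $(\xi,1)$. It therefore tends to $1$ at $1$, and is a PGF.

(ii) If $\varphi_{\tilde\sigma}=\varphi_\sigma$, then \eqref{eq:poincare} for $\tilde\sigma$ gives $G_{\tilde\sigma}=K_\sigma^{(\tau)}$ with $\mu^\tau=G_{\tilde\sigma}'(1)$. The converse is Lemma~\ref{lem:recognize}.

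(iii) If $L/L'\in\cT_\sigma$, take $G_{\tilde\sigma}=K_\sigma^{(L/L')}$. Conversely, $K_{\tilde\sigma}^{(L')}=K_\sigma^{(L)}$ gives $G_{\tilde\sigma}'(1)=\mu^{L/L'}$. Taking the limit along multiples of $L'$ gives $\varphi_{\tilde\sigma}=\varphi_\sigma$, and (ii) applies.
\end{proof}

\subsection{Proofs in Section~\ref{sec:main}}\label{app:main}

Let $\theta\in[1/2,5/9]$, $m_*\in(1,4/3]$ and $\kappa=m_*^{1/4}$. Unless stated otherwise,
\[
m\ge m_*,\qquad \ell=m^\theta\ge\kappa^2,\qquad x=k/m .
\]
Constants $c,C>0$, and those in $O(\cdot)$, may depend on $m_*$ but not on $m$, $k$ or $\theta$. Put
\[
\Lambda=\{\omega\ne0:|\arg\omega|\le2\pi/3\},\qquad \Sigma=\text{the interior of }\Lambda-\kappa,\qquad \HH=\{k:\Re k\ge-1/4\}.
\]
The set $\Sigma$ contains $\Lambda-1$ and the open disc of radius $\kappa-1$ about $-1$. The variable $z$ ranges over the sector $|\arg z|\le6\pi/5$ on the Riemann surface of the logarithm, so that $z^{-\theta}\in\Lambda$. Powers of all other variables are principal.

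\subsubsection{Extracting coefficients}

The \emph{jump} of a function $F(z)$ is
\[
X\mapsto\frac{F(Xe^{-i\pi})-F(Xe^{i\pi})}{2\pi i},\qquad |\arg X|\le\pi/5 .
\]
Let $\Phi$ be bounded and holomorphic on $\Sigma$, and let $J_\Phi$ be the jump of $\Phi(z^{-\theta}-1)$. The Schwarz lemma at $-1$ gives
\begin{equation}\label{eq:Jbound}
|J_\Phi(X)|\le C\sup|\Phi|\cdot\min(1,|X|^{-1/2}).
\end{equation}
Hence
\[
P_\Phi(k):=\int_0^\infty J_\Phi(X)(1+X)^{-k-1}\,dX
\]
is bounded and continuous on $\HH$, and holomorphic inside. The function $s\mapsto\Phi((1-s)^{-\theta}-1)$ is bounded and holomorphic on $\mathbb C\setminus[1,\infty)$. Wrapping Cauchy's integral around the cut shows that its $k$-th Taylor coefficient is $P_\Phi(k)$ for every integer $k\ge1$.

Next let $b$ be holomorphic on $\Lambda$, with $|b(\omega)|\le M|\omega|^{-p/\theta}$ for some $0<p\le2$. Put $\tilde b(z)=\theta^{-1}z\,b(z^{-\theta})$, let $j_b$ be its jump, and define the \emph{profile}
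\[
U_b(x):=x^2\int_0^\infty e^{-xX}j_b(X)\,dX .
\]
Rotating the ray of integration by $\mp\pi/5$ continues $U_b$ to $|\arg x|\le3\pi/5$. On this sector,
\begin{equation}\label{eq:Ubound}
|U_b(x)|\le CM|x|^{-p}.
\end{equation}
The sector contains every $k\in\HH$ with $|k|\ge1$. For complex $p$ with $0<\Re p<1$, the jump of $z^{1+p}$ is $\pi^{-1}\sin(\pi p)X^{1+p}$. The reflection formula, and a change of variables, give
\begin{align}
b(\omega)=\omega^{-p/\theta}\quad&\Longrightarrow\quad U_b(x)=\frac{x^{-p}}{\theta\,\Gamma(-1-p)},\label{eq:power}\\
b(\omega)=N^{-\theta}R(N^{-\theta}\omega)\quad&\Longrightarrow\quad U_b(x)=N^{-\theta}U_R(x/N).\label{eq:scale}
\end{align}

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that $\sup|\Phi|\le M$, and that $|b(\omega)|\le M|\omega|^{-p/\theta}$ on $\Lambda$ with $0<p\le1$. Suppose that, for some polynomial $q$,
\[
\big|\Phi(z^{-\theta}-1)-q(z)-\tilde b(mz)+m\tilde b(z)\big|\le M|mz|^2\qquad(|z|\le1).
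\]
Then for all $k\in\HH$ with $|k|\ge1$,
\[
\big|mP_\Phi(k)-x^{-2}\big(U_b(x)-U_b(mx)\big)\big|\le CM|x|^{-3}.
\]
\end{lemma}

\begin{proof}
Let $j(X)=j_b(mX)-mj_b(X)$. Its Laplace transform at $k$ is $m^{-1}x^{-2}(U_b(x)-U_b(mx))$. We have $|j|\le CMm^2|X|^{1+p}$, and $|J_\Phi-j|\le Mm^2|X|^2$ for $|X|\le1$, since $q$ has no jump.

Assume $\Im k\ge0$, the other case being symmetric. Move both integrals to the ray $X=te^{-i\pi/5}$, as \eqref{eq:Jbound} permits. There $\log|1+X|$ and $-\arg(1+X)$ are at least $c\min(t,1)$. Thus
\[
|(1+X)^{-k-1}|\le C(1+t)^{-3/4}e^{-c|k|\min(t,1)},\qquad |e^{-kX}|\le e^{-c|k|t}.
\]
The range $t\ge1$ contributes $O(Mm^2e^{-c|k|})$ to each integral. For $t\le1$, comparing exponents gives $|(1+X)^{-k-1}-e^{-kX}|\le C(t+|k|t^2)e^{-c|k|t}$. So the integrals over $t\le1$ differ by at most
\[
CMm^2\int_0^1(t^2+|k|t^3)\,e^{-c|k|t}\,dt\le CMm^2|k|^{-3}.
\]
Multiplying by $m$ finishes the proof.
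\end{proof}

\subsubsection{The reference family}

Let $\chi(\omega)=1-(1+\omega)^{-1/\theta}$, holomorphic off $(-\infty,-1]$. For $\zeta\in\Lambda$ and $d\ge0$ we have $|\zeta+d|\ge(|\zeta|+d)/2$. Since $\kappa/\ell\le1/\kappa$, it follows that
\begin{equation}\label{eq:dist}
\dist\big(\omega/\ell,(-\infty,-1]\big)\ge c\,(1+|\omega/\ell|),\qquad \omega\in\Sigma .
\end{equation}
So $\Phi_m^0(\omega):=\chi(\omega/\ell)$ is holomorphic and bounded by $C$ on $\Sigma$. Write $P_m^0=P_{\Phi_m^0}$. In the variable $z=1-s$, this is the family of \citet{SL16}:
\begin{equation}\label{eq:reference}
\Phi_m^0(z^{-\theta}-1)=1-\frac{mz}{\big(1+(\ell-1)z^\theta\big)^{1/\theta}} .
\end{equation}

\begin{lemma}[Reference coefficients]\label{lem:reference}
Let $\beta_m=(1-m^{-\theta})/(\theta\,\Gamma(-1-\theta))>0$.
\begin{itemize}
\item[(i)] $mP_m^0(k)=\beta_mx^{-2-\theta}+O(|x|^{-3})$ for $k\in\HH$ with $|k|\ge1$.
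\item[(ii)] $mP_m^0(k)\ge c_0\min(x^{\theta-1},x^{-2-\theta})$ for integers $k\ge1$, where $c_0>0$ depends only on $m_*$.
\item[(iii)] For some $\theta\in(1/2,5/9]$, the function $P_4^0$ has no zero in $\HH$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function \eqref{eq:reference} equals $1-mz+\theta^{-1}m(\ell-1)z^{1+\theta}+O(|mz|^2)$. For small $|mz|$ this is Taylor's formula, as $2\theta\ge1$. Otherwise every term is $O(|mz|^2)$. Apply Lemma~\ref{lem:transfer} with $b(\omega)=1/\omega$, and use \eqref{eq:power}.

(ii) For $X>0$ put $y=(\ell-1)X^\theta$, so that $c(mX)^\theta\le y\le(mX)^\theta$. Write $1+ye^{-i\pi\theta}=\varrho e^{-i\theta\vartheta}$ with $0<\vartheta<\pi$ and $\varrho\le1+y$. The jump of \eqref{eq:reference} is $\pi^{-1}mX\varrho^{-1/\theta}\sin\vartheta$. By the law of sines,
\[
\sin(\theta\vartheta)=\frac{y\sin(\pi\theta)}{\varrho},\qquad \sin(\theta(\pi-\vartheta))=\frac{\sin(\pi\theta)}{\varrho}.
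\]
Hence $\sin\vartheta\ge c\min(y,1/y)$, and the jump is at least $c\min\big((mX)^{1+\theta},(mX)^{-\theta}\big)$. Now keep only the range $1/(2k)\le X\le1/k$ in the integral defining $P_m^0$.

(iii) At $\theta=1/2$ and $m=4$, the jump is $\frac8\pi X^{3/2}(1+X)^{-2}$. Therefore
\[
P_4^0(k)=\frac8\pi\,\frac{\Gamma(5/2)\,\Gamma(k+1/2)}{\Gamma(k+3)},
\]
which has no zero in $\HH$. By (i), the zeros of $P_4^0$ in $\HH$ lie in a compact set independent of $\theta$. By \eqref{eq:Jbound} and dominated convergence, $P_4^0(k)$ is jointly continuous in $(\theta,k)$. So there are no zeros when $\theta$ is close to $1/2$.
\end{proof}

From now on we fix $\theta$ as in (iii), and a number $\gamma$ with $1/2<\gamma<\theta$.

\subsubsection{Perturbing the limit}

Let $\Omega=\{|\omega|<5\}\cup\{|\arg\omega|<7\pi/8\}$. For $b$ holomorphic on $\Omega$ and real on the real axis, put
\[
\|b\|=\sup_\Omega\,(1+|\omega|)^{\gamma/\theta}|b(\omega)|,\qquad A(\omega)=\omega\,(1+b(\omega)),\qquad \varphi(t)=\chi\big(A(t^{-\theta})\big).
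\]

\begin{lemma}[Perturbed coefficients]\label{lem:perturb}
There is $\epsilon_0>0$, depending on $m_*$, such that the following holds when $\epsilon:=\|b\|\le\epsilon_0$. The function $\varphi$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$, with $\varphi(t)=1-t+o(t)$. For each $m\ge m_*$ there is a bounded holomorphic $\Phi_m$ on $\Sigma$ such that $P_m:=P_{\Phi_m}$ satisfies
\[
\varphi\big(m\varphi^{-1}(s)\big)=\sum_{k\ge1}P_m(k)s^k,\qquad 0<s<1,
\]
and
\begin{align}
mP_m(k)&=mP_m^0(k)+O(\epsilon x^{\theta-1}), && k=1,2,\dots,\label{eq:coarse}\\
mP_m(k)&=mP_m^0(k)+x^{-2}\big(U_b(x)-U_b(mx)\big)+O(\epsilon|x|^{-3}), && k\in\HH,\ |k|\ge1.\label{eq:fine}
\end{align}
The function $P_m$ is real on the real axis, and depends continuously on $b$ in the supremum norm over $\HH$.
\end{lemma}

\begin{proof}
\textbf{Inverting $A$.} Take $\epsilon_0\le1/100$. On the positive axis, Cauchy's estimate gives $|\omega b'(\omega)|\le10\epsilon$, so $A'>0$. Together with $b(\omega)\to0$ at infinity, this proves the claims about $\varphi$.

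A point $\omega\in\Sigma$ with $|\arg\omega|\ge3\pi/4$ has $|\omega|\le\kappa\sqrt6/(\sqrt3-1)<4$. Hence $v\omega$ and $v\omega/\ell$ lie in $\Omega$ whenever $\omega\in\Sigma$ and $|v-1|\le1/10$. By Rouch\'e's theorem, the equation $v(1+b(v\omega))=1$ has exactly one root in this disc. The root is holomorphic in $\omega$ and continuous in $b$, and it satisfies $|v-1|\le2\epsilon(1+|\omega|)^{-\gamma/\theta}$. Put $B=v\omega$, so that $A(B)=\omega$, and define
\[
\Phi_m(\omega)=\chi\big(A(B/\ell)\big)=\chi\Big(\frac\omega\ell(1+\delta)\Big),\qquad \delta=\frac{b(B/\ell)-b(B)}{1+b(B)}=O(\epsilon).
\]
By \eqref{eq:dist}, this is well defined on $\Sigma$ for small $\epsilon_0$. It is real on the real axis, and $\Phi_m(0)=0$. By construction, $\Phi_m((1-s)^{-\theta}-1)=\varphi(m\varphi^{-1}(s))$. Continuity in $b$ follows from \eqref{eq:Jbound} and dominated convergence.

\textbf{Coarse estimate.} We have
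\begin{equation}\label{eq:difference}
\Phi_m(\omega)-\Phi_m^0(\omega)=\frac{\delta\omega}{\theta\ell}\int_0^1\Big(1+\frac\omega\ell(1+t\delta)\Big)^{-1-1/\theta}dt .
\end{equation}
By \eqref{eq:dist}, this is $O(\epsilon\min(1,|\omega|/\ell))$. Its jump at $X>0$ is therefore $O(\epsilon m^{-\theta}(1+X^{-\theta}))$. Since $\int_0^\infty(1+X^{-\theta})(1+X)^{-k-1}dX\le Ck^{\theta-1}$, we obtain \eqref{eq:coarse}.

\textbf{Fine estimate.} Put $\zeta=z^{-\theta}$, $\omega=\zeta-1$ and $r=|mz|^\gamma$. Suppose first that $\ell/|\zeta|=|mz|^\theta\le1/100$. Then $|B/\zeta-1|\le\min(1/20,Cr)$. The functions $v\mapsto b(v\zeta/\ell)$ and $v\mapsto b(v\zeta)$ are $O(\epsilon r)$ on $|v-1|\le1/10$. By Cauchy's estimate,
\[
\delta=b(\zeta/\ell)-b(\zeta)+O(\epsilon r^2),\qquad \delta=O(\epsilon r).
\]
Both $\omega/\ell$ and $1+\frac\omega\ell(1+t\delta)$ equal $(mz)^{-\theta}(1+O(r))$. So \eqref{eq:difference} equals $\theta^{-1}mz\,\delta\,(1+O(r))$. As $2\gamma>1$, we get
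\[
(\Phi_m-\Phi_m^0)(z^{-\theta}-1)=\tilde b(mz)-m\tilde b(z)+O(\epsilon|mz|^2).
\]
When $|mz|^\theta>1/100$ the same holds, because each term is $O(\epsilon|mz|^2)$. Lemma~\ref{lem:transfer}, applied to $\Phi_m-\Phi_m^0$ with $p=\gamma$ and $M=C\epsilon$, gives \eqref{eq:fine}.
\end{proof}

\subsubsection{Designing the profile}

\begin{lemma}[Building block]\label{lem:block}
Let $\mu>1$ and $\beta,\eta>0$. Let $D:(0,\infty)\to[0,\infty)$ be continuous, constant near $0$ and zero near $\infty$, with $D(\mu x)\le D(x)$. There is a real rational function $R$, with no pole other than $-1$ and with $R(\omega)=O(\omega^{-2})$ at infinity, such that
\begin{gather}
|U_R(x)-D(x)|\le\eta x^{-\theta}\qquad(x>0),\label{eq:block1}\\
\inf_{|\arg x|\le3\pi/5}\big|\beta+x^\theta\big(U_R(x)-U_R(\mu x)\big)\big|>0.\label{eq:block2}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{An entire profile.} The function
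\[
f^*(u)=\log\Big(1+\beta^{-1}e^{\theta u}\big(D(e^u)-D(\mu e^u)\big)\Big)
\]
is continuous with compact support. Let $f$ be its convolution with a narrow Gaussian density. Then $f$ is entire, with Gaussian decay on every horizontal strip. Put
\[
E(u)=\beta\sum_{j\ge0}\mu^{-j\theta}\big(e^{f(u+j\log\mu)}-1\big).
\]
With $f^*$ in place of $f$, the sum telescopes to $e^{\theta u}D(e^u)$. So for a narrow enough Gaussian,
\begin{equation}\label{eq:E1}
|E(u)-e^{\theta u}D(e^u)|\le\eta/2\qquad(u\in\mathbb R).
\end{equation}
The function $E$ is entire, and on every horizontal strip it is bounded by a multiple of $e^{-\theta|\Re u|}$. Moreover
\begin{equation}\label{eq:E2}
\beta+E(u)-\mu^{-\theta}E(u+\log\mu)=\beta e^{f(u)},
\end{equation}
which is bounded away from zero on $|\Im u|\le\pi$. By \eqref{eq:E1} and \eqref{eq:E2}, it suffices to find $R$ for which $x^\theta U_R(x)$ is uniformly as close as we wish to $E(\log x)$ on $|\arg x|\le3\pi/5$.

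\textbf{Realizing the profile.} Write $E(u)=\int\hat E(y)e^{-iyu}\,dy$. Shifting contours shows that $\hat E$ decays faster than every exponential. Define
\[
b_E(\omega)=\theta\int\Gamma(-1-\theta-iy)\,\hat E(y)\,\omega^{-1-iy/\theta}\,dy .
\]
This function is holomorphic on $\Lambda$ and real on the positive axis. By \eqref{eq:power} and Fubini's theorem, $U_{b_E}(x)=x^{-\theta}E(\log x)$. By the Riemann--Lebesgue lemma, $\omega b_E(\omega)\to0$ as $\omega\to0$ or $\omega\to\infty$, uniformly in $\Lambda$.

The map $\omega\mapsto1/(1+\omega)$ sends $\Lambda\cup\{0,\infty\}$ onto a compact set with connected complement. On such a set, Mergelyan's theorem says that every continuous function holomorphic in the interior is a uniform limit of polynomials \citep[Theorem 20.5]{Rud87}. Thus for every $\eta'>0$ there is a polynomial $\Pi$ with $|\Pi(1/(1+\omega))-\omega b_E(\omega)|\le\eta'$ on $\Lambda$. After symmetrizing a closer approximation and subtracting a small linear function, we may take $\Pi$ real with $\Pi(0)=\Pi(1)=0$. Then $R(\omega)=\omega^{-1}\Pi(1/(1+\omega))$ has the required form. Finally, \eqref{eq:Ubound} with $p=\theta$ gives $|x^\theta U_R(x)-E(\log x)|\le C\eta'$.
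\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $S=\{\mu^\tau:\tau\in T\}$ and $\sigma^0=\sigma_{P_4^0}$. By Lemma~\ref{lem:reference} and Theorem~\ref{thm:bounded}, $\sigma^0\in C_b^1$.

If $S=[1,\infty)$, take $b=0$. Since $m_*$ can be arbitrarily close to $1$, Lemma~\ref{lem:reference}(ii) shows that \eqref{eq:reference} is a PGF for every $m>1$, and Lemma~\ref{lem:recognize} concludes. Otherwise $1$ is isolated in $S$, because the powers of elements tending to $1$ would be dense in $[1,\infty)$. Fix $m_*\in(1,4/3]$ with $S\cap(1,m_*^2)=\emptyset$.

\paragraph{Construction.} For $n\ge1$ let
\[
D_n(x)=\min\big\{1,\ \dist\big(\log x,\ \log(S\cup[n,\infty))\big)\big\}.
\]
Then $D_n=1$ on $(0,1/e]$ and $D_n=0$ on $[n,\infty)$. Multiplication by any $m\in S$ maps $S\cup[n,\infty)$ into itself, so
\begin{equation}\label{eq:monotone}
D_n(mx)\le D_n(x)\qquad(m\in S,\ x>0).
\end{equation}
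Let $R_n$ be given by Lemma~\ref{lem:block} with $D=nD_n$, $\beta=\beta_\mu$ and $\eta=2^{-n-2}c_0$. Put $b_n(\omega)=N_n^{-\theta}R_n(N_n^{-\theta}\omega)$, where $N_n^\theta\ge10$. On $N_n^{-\theta}\Omega$ we have $|R_n(\omega)|\le C_n/(1+|\omega|)$, with $C_n$ independent of $N_n$. Hence $\|b_n\|\le C_nN_n^{\gamma-\theta}$.

Given a small $\epsilon\le\epsilon_0$, choose $N_1,N_2,\dots$ successively, so large that
\[
\|b_n\|\le2^{-n}\epsilon,\qquad N_{n+1}\ge3nN_n .
\]
Set $b=\sum_nb_n$, and let $\varphi$ and $P_m$ be as in Lemma~\ref{lem:perturb}. By \eqref{eq:Ubound}, \eqref{eq:scale} and \eqref{eq:block1},
\begin{equation}\label{eq:V}
|U_b(x)-V(x)|\le\frac{c_0}4x^{-\theta}\quad(x>0),\qquad V(x):=\sum_{n\ge1}nN_n^{-\theta}D_n(x/N_n).
\end{equation}

\paragraph{Means in $S$ occur.} Let $m\in S\setminus\{1\}$, and let $k\ge1$ be an integer. If $x\le1$, Lemma~\ref{lem:reference}(ii) and \eqref{eq:coarse} give $mP_m(k)\ge(c_0-C\epsilon)x^{\theta-1}$. If $x\ge1$, we use $V(x)\ge V(mx)$, which follows from \eqref{eq:monotone}. Then \eqref{eq:fine} and \eqref{eq:V} give
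\[
mP_m(k)\ge\Big(\frac{c_0}2-C\epsilon\Big)x^{-2-\theta}.
\]
The constants do not depend on $m$. So for small $\epsilon$, the function $\varphi(m\varphi^{-1}(s))$ is a PGF for every $m\in S$. Let $\sigma$ be an activation whose dual is this PGF at $m=\mu$. It is centered, and by Lemma~\ref{lem:recognize} it is admissible with $\varphi_\sigma=\varphi$. Thus $T\subset\cT_\sigma$.

\paragraph{No other mean occurs.} Fix $m\ge m_*$ outside $S$, and put $d=\min\{1,\dist(\log m,\log S)\}>0$. Let $k_n=\lceil mN_n\rceil$ and $x_n=k_n/m$. Then $x_n/N_n\to1$, and $N_n\le x_n\le mx_n\le nN_n$ for large $n$.

Consider the sum defining $V(x_n)-V(mx_n)$. In a term of index $i<n$, both values of $D_i$ are $0$. In a term of index $i>n$, both are $1$. Only the $n$-th term remains. Since $D_n$ is $1$-Lipschitz in $\log x$, with $D_n(1)=0$ and $D_n(m)\to d$,
\[
V(x_n)-V(mx_n)=-nN_n^{-\theta}(d+o(1)).
\]
Lemma~\ref{lem:reference}(i), \eqref{eq:fine} and \eqref{eq:V} now give
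\[
mP_m(k_n)=N_n^{-2-\theta}\big(-nd+o(n)\big),
\]
which is negative for large $n$. So $\varphi(m\varphi^{-1}(s))$ is not a PGF.

Finally, if some $m\in(1,m_*)$ gave a PGF, then so would its powers. One of them lies in $[m_*,m_*^2)$, which we have just excluded. Therefore $\cT_\sigma=T$, and part (i) is proved.

\paragraph{Boundedness.} Let $\mu=4$. Write $P^{[n]}$ for the function $P_4$ associated with $b_1+\dots+b_n$. We claim that the $N_n$ can be chosen so that no $P^{[n]}$ vanishes on $\HH$. For $n=0$ this is Lemma~\ref{lem:reference}(iii). Suppose that $N_1,\dots,N_{n-1}$ have been fixed and that the claim holds for $n-1$.

For $i<n$, the function $\omega^2b_i(\omega)$ is bounded on $\Lambda$. By \eqref{eq:Ubound} with $p=2\theta$, we get $x^\theta U_{b_i}(x)\to0$ as $|x|\to\infty$. With $x=k/4$, Lemma~\ref{lem:reference}(i) and \eqref{eq:fine} then give
\[
4x^{2+\theta}P^{[n]}(k)=\beta_4+x^\theta\big(U_{b_n}(x)-U_{b_n}(4x)\big)+o(1)\qquad(|k|\to\infty,\ k\in\HH),
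\]
uniformly in $N_n$. By \eqref{eq:scale} and \eqref{eq:block2}, the main term is bounded away from zero, again uniformly in $N_n$. So $P^{[n]}$ has no zero outside a compact subset of $\HH$ that does not depend on $N_n$. On this compact set, $P^{[n]}\to P^{[n-1]}$ uniformly as $N_n\to\infty$, because $\|b_n\|\to0$. A large $N_n$ therefore proves the claim.

The functions $P^{[n]}$ converge uniformly to $P_4$, which is positive at the positive integers. By Hurwitz's theorem, $P_4$ has no zero with $\Re k>-1/4$. In particular it is positive on the real axis there. Lemma~\ref{lem:reference}(i), \eqref{eq:fine}, and \eqref{eq:Ubound} with $p=\gamma$ give $|P_4(k)|\le C(1+|k|)^{-2-\gamma}$. By Theorem~\ref{thm:bounded}, we may take $\sigma=\sigma_{P_4}\in C_b^1$. As $\epsilon\to0$ we have $P_4\to P_4^0$ under the same bound, so $\sigma\to\sigma^0$ in $C_b^1$. \qed

\subsection{Proofs in Section~\ref{sec:bounded}}

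\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
For every $c>0$, the sequence $(k!)^c$ is the moment sequence of a probability measure on $[0,\infty)$ \citep{Ber05}. Let $Y\ge0$ have moments $\EE[Y^k]=\sqrt{k!}$, and put $v=e^{-r}Y$ for $r>0$. Since $\sqrt{(2j)!}/(2^jj!)\le C(1+j)^{-1/4}$, expanding the exponential gives
\[
\EE\big[(1+v)e^{v^2/2}\big]\le C\sum_{j\ge0}e^{-2rj}(1+j)^{1/4}\le C(1+r^{-5/4}).
\]
Therefore the function
\[
\sigma_r(u):=\EE\big[e^{v^2/2}(\cos vu+\sin vu)\big]
\]
satisfies $\|\sigma_r\|_{C_b^1}\le C(1+r^{-5/4})$. The $k$-th Hermite coefficient of $u\mapsto e^{ivu+v^2/2}$ is $(iv)^k/\sqrt{k!}$. So that of $\sigma_r$ is $(-1)^{\lfloor k/2\rfloor}e^{-kr}$.

As $P$ has no zeros, it has a holomorphic square root that is positive on the real axis. Define
\[
\alpha(r)=\frac1{2\pi i}\int_{\Re k=a}\sqrt{P(k)}\,e^{kr}\,dk .
\]
The integral converges absolutely, is real, and does not depend on $a>-1/4$. Letting $a\to\infty$ shows that $\alpha(r)=0$ for $r\le0$. The choice $a=1/r$ gives $|\alpha(r)|\le Cr^{\gamma/2}$, and $a=-1/8$ gives $|\alpha(r)|\le Ce^{-r/8}$. Here $C$ depends only on $M$ and $\gamma$. By Fourier inversion, $\sqrt{P(k)}=\int_0^\infty e^{-kr}\alpha(r)\,dr$ for $k\ge1$.

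Since $\gamma/2-5/4>-1$, the integral $\int_0^\infty|\alpha(r)|\,\|\sigma_r-1\|_{C_b^1}\,dr$ is finite. Thus $\int_0^\infty\alpha(r)(\sigma_r-1)\,dr$ belongs to $C_b^1$. By Fubini's theorem, it has the Hermite coefficients of $\sigma_P$.

If $P_n\to P$, then $\sqrt{P_n}\to\sqrt P$ locally uniformly. The last assertion follows by dominated convergence, first in the integral defining $\alpha$ and then in the integral over $r$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:relu}}

Here $G$ is given by \eqref{eq:relu}, $\mu=\pi/(\pi-1)$, and $\varphi=\varphi_\sigma$. Continue $G$ from $(-1,1)$ into the upper half-plane, and from there across $(1,\infty)$ to $\mathbb C\setminus(-\infty,1]$. On this domain,
\[
G'(\rho)=\frac{\pi+i\arccosh\rho}{\pi-1}.
\]
The principal $\arccosh$ has positive real part, and its imaginary part lies in $(-\pi,\pi)$ and has the sign of $\Im\rho$. In particular $G'\ne0$. In the coordinate $\rho=1+e^\zeta$, the map $G$ becomes
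\[
g(\zeta)=\zeta+\log M(\zeta),\qquad M(\zeta)=\int_0^1G'(1+te^\zeta)\,dt .
\]
The function $M$ extends continuously to the closed strip $|\Im\zeta|\le\pi$, and has the following properties.
\begin{itemize}
\item[(a)] $\Re M>0$ and $\Im M\ge0$. Also, $\Im M=0$ exactly when $|\Im\zeta|=\pi$ and $|e^\zeta|\le2$.
\item[(b)] $\Re M\ge\mu$ when $\Im\zeta\le0$.
\item[(c)] $M=\mu+O(e^{\Re\zeta/2})$ as $\Re\zeta\to-\infty$.
\item[(d)] $|M|>1$ when $|e^\zeta|=16$.
\end{itemize}
The first three are read off from the formula for $G'$. For (d), note that $\cosh(\Re\arccosh\rho)=\frac12(|\rho-1|+|\rho+1|)\ge|\rho-1|-1$. Hence
\[
(\pi-1)\Im M\ge\frac1{16}\int_1^{15}\arccosh y\,dy=\frac{15\arccosh15-\sqrt{224}}{16}>2.2>\pi-1 .
\]

\begin{lemma}[Invariant region]\label{lem:region}
Let
\[
\cU=\big\{\zeta:\ |\Im\zeta|<\pi,\quad \Re\zeta<\log16,\quad \Re\zeta-\tfrac34\Im\zeta<\log16\big\}.
\]
Each $w\in\cU$ has exactly one preimage $f(w)\in\cU$ under $g$, and $f$ is holomorphic. The limit $\Psi=\lim_n(f^{\circ n}+n\log\mu)$ exists on $\cU$, uniformly on the part of $\cU$ in some left half-plane. It is holomorphic and injective, and $\Psi\circ f=\Psi-\log\mu$.
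\end{lemma}

\begin{proof}
We examine the four sides of the convex set $\cU$.
\begin{itemize}
\item On the top side, (a) gives $\Im g\ge\pi$, with equality only for $\rho\in[-1,1)$.
\item On the vertical side, (d) gives $\Re g>\log16$.
\item On the slanted side, let $\vartheta=\arg M$. By (b), $\log|M|\ge\log\mu-\log\cos\vartheta\ge\log\mu+\vartheta^2/2$. This exceeds $\frac34\vartheta$, because $\log\mu>9/32$. So $\Re g-\frac34\Im g>\log16$.
\item On the bottom side, $|e^\zeta|\le16e^{-3\pi/4}<2$. By (a), $\Im g=-\pi$.
\end{itemize}
Thus $g(\partial\cU)$ misses $\cU$. Also $g(\zeta)-\zeta$ is bounded on $\overline\cU$. So $g:\cU\cap g^{-1}(\cU)\to\cU$ is proper, and the number of preimages, counted with multiplicity, is constant. For real $w\to-\infty$, property (c) places all preimages within $o(1)$ of $w-\log\mu$. By Rouch\'e's theorem there is exactly one. This defines an injective holomorphic map $f:\cU\to\cU$.

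By (c), $f(\zeta)=\zeta-\log\mu+O(e^{\Re\zeta/2})$. Far to the left, the errors along an orbit decay geometrically, which gives the uniform convergence. The functions $f^{\circ n}+n\log\mu$ take values in a strip, so they form a normal family and converge on all of $\cU$. The limit is not constant, since $\Psi(\zeta)=\zeta+o(1)$ on the left. It is injective by Hurwitz's theorem.
\end{proof}

Regard $\psi=-e^{\Psi}$ as a function of $\rho$ on the half-disc $\cD=\{|\rho-1|<16,\ \Im\rho>0\}$. By Lemma~\ref{lem:region},
\begin{equation}\label{eq:schroder}
\psi(G(\rho))=\mu\,\psi(\rho)\qquad\text{whenever }\rho,\ G(\rho)\in\cD .
\end{equation}
Call $y\in[-1,1)$ \emph{regular} if $\psi$ extends holomorphically from $\cD$ to a neighborhood of $y$. Let $v_n=G^{\circ n}(-1)$ for $n\ge1$. Then $v_1=-1/(\pi-1)$, and $v_n$ increases strictly to $0$.

\begin{lemma}[Singularities]\label{lem:singular}
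The function $\psi$ extends continuously to $(0,1)$, where it equals $\varphi^{-1}$. The points of $(-1,0)$ that are not regular are exactly $v_1,v_2,\dots$.
\end{lemma}

\begin{proof}
On $(-1,1)$ the map $G$ is real analytic with $G'>0$. So it maps upper half-neighborhoods conformally onto upper half-neighborhoods.

In the coordinate $\rho$, it follows that $f$ agrees near $(0,1)$ with the real inverse of $G$. Hence $f^{\circ n}$ has the boundary value $\varphi(t/\mu^n)$ at $\varphi(t)$. Near $\rho=1$ we have $\psi=\lim_n\mu^n(1-f^{\circ n})$ uniformly. So $\psi$ has the boundary value $t$ at $\varphi(t)$ for small $t$. Equation \eqref{eq:schroder} extends this to all $t>0$.

Let $y\in[-1,v_1)$ and $w=\log(1-y)+i\pi$. Take $w_j\in\cU$ tending to $w$, and let $\zeta^*\in\overline\cU$ be a limit point of $f(w_j)$. Then $g(\zeta^*)=w$. The list in the proof of Lemma~\ref{lem:region} shows that a boundary point can map to $w$ only if it corresponds to some $\rho\in[-1,1)$. That is impossible, since then $G(\rho)\ge v_1$. So $\zeta^*\in\cU$, where $g'=G'/M\ne0$. The local inverse of $g$ agrees with $f$ by uniqueness. Thus $\Psi=\Psi\circ f+\log\mu$ extends across $w$ with non-zero derivative. In other words, $y$ is regular and $\psi'(y)\ne0$.

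By \eqref{eq:schroder}, a point $y\in(-1,1)$ is regular if and only if $G(y)$ is. For $y\in(-1,v_1)$ we get $\psi'(G(y))G'(y)=\mu\psi'(y)$. As $y\downarrow-1$, the right side tends to $\mu\psi'(-1)\ne0$, while $G'(y)\to0$. So $\psi'$ is unbounded near $v_1$, and $v_1$ is not regular. The images of $(-1,v_1]$ under the iterates of $G$ cover $(-1,0)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $H$ be a PGF with $H(\varphi(t))=\varphi(mt)$ and $m>1$. Then $H(0)=0$, and $H$ commutes with the power series $G$ on the unit disc. Write $H(s)=cs^d+\cdots$ with $c>0$. Comparing leading terms gives $G'(0)^d=G'(0)$. Since $0<G'(0)<1$, we have $d=1$.

Hence $H$ maps a small upper half-disc centered at $0$ into $\cD$. By Lemma~\ref{lem:singular}, the function $\psi\circ H-m\psi$ has boundary value zero on the positive half of the diameter. By the reflection principle, it vanishes on the half-disc. So a small $y<0$ is regular whenever $H(y)$ is regular.

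For large $n$, it follows that $H(v_n)=v_{n+j}$ for some integer $j$. The Schwarz lemma gives $|H(v_n)|<|v_n|$, so $j\ge1$. By commutation, $H(v_{n+i})=v_{n+i+j}=G^{\circ j}(v_{n+i})$ for every $i\ge0$. These points accumulate at $0$, so $H=G^{\circ j}$ and $m=\mu^j$. Therefore $\cT_\sigma=\{0,1,2,\dots\}$. The remaining claims follow from Lemma~\ref{lem:depth}.
\end{proof}

\end{document}
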